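# Identifying Who Infects Whom from Outbreaks Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the direction and strength of contagion be learned when each cascade reveals only who was eventually infected? We study the independent cascade model with hidden uniform seeds and no timing information. Earlier guarantees for such data recover the undirected contact graph, while guarantees for the transmission probabilities need seeds or times. We determine exactly which contact graphs allow more. For almost every choice of the two transmission probabilities on each edge, the final infected set identifies the whole network if and only if no connected component is a triangle. Two further results hold for all parameter values and allow one-way edges. The strongly connected components and the probabilities between them are always identified, and a triangle-free network is identified outside rings that no arc enters. The identification argument is local, which gives polynomial sample and time bounds for randomly perturbed probabilities on every bounded-degree contact graph without a triangle component.

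## 1 Introduction

Outbreak surveys and adoption records often list the affected individuals without saying who came first. The independent cascade model (Kempe et al., 2003) describes such a process by a probability $p_{uv}$ that $u$ infects $v$. We ask whether these probabilities can be learned from the final infected sets alone.

The difficulty is direction. An outbreak on two adjacent vertices supplies one equation for the two unknowns $p_{uv}$ and $p_{vu}$. Each edge therefore has a curve of candidate values, along which one direction gains as the other loses. The problem is to decide when many edges can move along their curves together without changing the distribution of the data.

We show that, for generic probabilities, this can happen only on an isolated triangle. The proof deletes one vertex and counts degrees of freedom. The rest of a competing network has very little freedom, and restoring the vertex imposes more relations than that freedom can absorb.

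**Related work.** Hoffmann and Caramanis (2019) study our observation model under the name *extreme-noise setting*. They recover the edges of bidirectional trees and bounded-degree graphs. Their estimators of the probabilities use noisy infection times, which leaves open whether times are needed. Amin et al. (2014), Narasimhan et al. (2015) and He et al. (2016) work without times but observe the seeds. Appendix A compares these results.

We make three contributions.

- **A complete generic classification.** A contact graph is generically identifiable exactly when it has no triangle component (Theorem 4.5 and Corollary 4.6). Only outbreaks of size at most three are used.
- **Identification for all parameter values.** Every network's strongly connected components are identified, together with all probabilities between them (Proposition 4.3). In a triangle-free network, only root components that are rings can be ambiguous (Theorem 4.4).
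- **Polynomial-time recovery.** For bounded degree and perturbed probabilities, polynomially many outbreaks suffice to estimate every probability. At a constant seed rate, $O(\log n)$ outbreaks suffice for all but a small constant fraction of them (Theorem 5.1).

Complete proofs are in Appendices B–D.

## 2 Model and recovery target

**Cascade model.** A *network* on $V=[n]$, with $n\ge2$, is an array $p=(p_{uv})_{u\ne v}$ with entries in $[0,1)$. Each arc $u\to v$ is *live* with probability $p_{uv}$, independently. A seed set $A$ is drawn independently of the arcs. The *outbreak* $X$ is the set of vertices reachable from $A$ along live arcs. We observe independent copies of $X$ and nothing else.

**Seeding.** One parameter $a\ge0$ covers the two standard uniform rules.

- If $a>0$, each vertex is a seed independently with probability $q=a/(1+a)$.
- If $a=0$, there is one uniformly random seed, and we put $q=1/n$.

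The probability $\Pr(X=\varnothing)$ determines $a$, so we treat $a$ as known. Throughout, $b=1+a$.

**Graphs.** The *skeleton* $H$ has an edge $uv$ when $p_{uv}+p_{vu}>0$. Adjacency, distance and connectedness refer to $H$. We write $N(u)$ for the neighbors of $u$, and $N[S]$ for $S$ together with its neighbors.

Strongly connected components (SCCs) refer to the arcs of positive probability. A set is *ancestral* if no such arc enters it, and an ancestral SCC is a *root SCC*.

A network *on the contact graph $H$* has $p_{uv},p_{vu}\in(0,1)$ for every edge $uv$ of $H$, and zeros elsewhere. The two directions are separate parameters.

**Recovery target.** A network is *identifiable* if no other network on $V$, with any skeleton, gives the same law of $X$. A network on $H$ is *generic* if its $2|E(H)|$ probabilities are algebraically independent over $\mathbb F=\mathbb Q(a)$. Since $\mathbb F$ is countable, Lebesgue-almost every network on $H$ is generic.

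## 3 Unavoidable ambiguities

Two examples limit what any method can recover.

**Proposition 3.1 (Rings and triangles).** *Fix $a\ge0$.*

1. *A cycle with probability $s$ on every clockwise arc and $t$ on every counterclockwise arc has the same outbreak law as the cycle with $s$ and $t$ exchanged.*
2. *A nonempty open set of networks on the triangle is not identifiable.*

*Both statements persist when other connected components are added.*

The first example rules out identification for all parameter values. The second survives perturbation. The next section shows that no other example on a contact graph does.

## 4 Population principles for network recovery

### 4.1 Local invariants

For nonempty $S\subseteq V$, with $0^0=1$, define

$$
\omega(S)=\sum_{\varnothing\ne A\subseteq S}a^{|A|-1}\Pr(A\text{ reaches all of }S\text{ along live arcs within }S),
$$

$$
g(S)=\omega(S)\prod_{u\in S,\ v\notin S}(1-p_{uv}).
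$$

The outbreak equals $S$ exactly when the seeds lie in $S$, they reach all of $S$, and no live arc leaves $S$. Hence

$$
\Pr(X=S)=\kappa\, g(S),\qquad
\kappa=\begin{cases}a(1+a)^{-n},&a>0,\\ 1/n,&a=0.\end{cases}\tag{1}
$$

Dividing by the singleton values removes the arcs that leave $S$:

$$
W(S):=\frac{g(S)}{\prod_{u\in S}g(\{u\})}
=\frac{\omega(S)}{\prod_{u,v\in S,\ u\ne v}(1-p_{uv})}.\tag{2}
$$

Thus $W(S)$ is observable and depends only on probabilities inside $S$. We abbreviate $\omega_{uv}=\omega(\{u,v\})$ and $W_{uv}=W(\{u,v\})$. For an edge $uv$, put $z_{uv}=p_{uv}/\omega_{uv}$.

**Lemma 4.1 (Small outbreaks).** *We have $\omega(\{u\})=1$, $\omega_{uw}=a+p_{uw}+p_{wu}$, and*

$$
\omega(\{u,w,x\})=c_0+p_{uw}c_1+p_{wu}c_2,\tag{3}
$$

*where*

$$
\begin{aligned}
c_0&=\omega_{ux}\omega_{wx}-b\,p_{ux}p_{wx},\\
c_1&=\omega_{ux}(1-p_{xw})+(1-p_{ux})p_{wx},\\
c_2&=\omega_{wx}(1-p_{xu})+(1-p_{wx})p_{ux}.
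\end{aligned}
$$

*In particular, if $u-x-w$ is an induced path, then*

$$
W(\{u,x,w\})=W_{ux}W_{wx}\,(1-b\,z_{ux}z_{wx}).\tag{4}
$$

Consider a competing network $p'$, and mark its quantities with primes. Put

$$
\lambda_{uv}=\frac{1-p'_{uv}}{1-p_{uv}}>0.
$$

By (1) and (2), the two outbreak laws agree exactly when, for every $u$ and every nonempty $S$,

$$
\prod_{v\ne u}\lambda_{uv}=1,\tag{E1}
$$

$$
\omega'(S)=\omega(S)\prod_{u,v\in S,\ u\ne v}\lambda_{uv}.\tag{E2}
$$

These equations say that $g'(\{u\})=g(\{u\})$ and $W'(S)=W(S)$, respectively. An edge is *changed* if $p$ and $p'$ differ on it in either direction. A vertex is *touched* if it meets a changed edge.

**Lemma 4.2 (Comparison rules).** *Suppose (E2) holds for the pairs and triples concerned.*

1. *The two networks have the same adjacencies.*
2. *On an edge $uv$, the numbers $p'_{uv}-p_{uv}$, $\ z'_{uv}-z_{uv}$ and $p_{vu}-p'_{vu}$ have the same sign, possibly zero.*
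3. *On an induced path $u-v-w$, we have $z'_{uv}z'_{wv}=z_{uv}z_{wv}$.*
4. *If (E1) holds at a touched vertex, then one of its outgoing probabilities increases and another decreases. In particular, it meets at least two changed edges.*

### 4.2 Identification for all parameter values

Because the seeding rule is known, we can test whether infection ever enters a set from outside.

**Proposition 4.3 (Ancestral sets).** *In any network, a set $C$ is ancestral if and only if*

$$
\Pr(X\cap C=\varnothing)=\Pr(A\cap C=\varnothing).
$$

*Consequently, the outbreak law determines the SCCs, all probabilities between distinct SCCs, and the outbreak law of the network induced on each SCC.*

The step from a test for ancestral sets to the SCCs is the inclusion-minimality argument that Oh et al. (2026) use for linear non-Gaussian models. Here we can also recover the inside of an SCC.

**Theorem 4.4 (Triangle-free networks).** *Suppose two networks have the same outbreak law and a triangle-free skeleton. Then their changed edges form vertex-disjoint chordless cycles, and the vertex set of each cycle is a root SCC of both networks.*

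In particular, every network whose skeleton is a forest is identifiable. Proposition 3.1 shows that the exception for rings is needed.

### 4.3 Generic identification on every contact graph

Equation (4) is unavailable inside a clique, so general graphs need a different argument.

**Theorem 4.5 (Local identification).** *Let $p$ be a generic network on $H$. Let $u_0$ be a vertex whose connected component is not a triangle, and let $B$ be the ball of radius $5$ around $u_0$. Suppose $p'$ assigns values in $[0,1)$ to the arcs of $H[B]$ and satisfies*

- *(E1) at every vertex within distance $4$ of $u_0$, and*
- *(E2) for every pair and triple in $B$.*

*Then $p'=p$ on every edge at $u_0$.*

**Corollary 4.6 (Classification).** *For every $a\ge0$ and every graph $H$, almost every network on $H$ is identifiable if and only if no connected component of $H$ is a triangle.*

To see the main step, delete a touched vertex $u$ and suppose the remaining graph is connected and not complete. The invariants $W$ then leave the competitor at most one degree of freedom on that graph.

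Once that freedom is fixed, (E1) at the neighbors of $u$ determines the competitor's arcs into $u$. The pair equations then determine its arcs out of $u$. Two conditions remain: (E1) at $u$, and a triple equation. They impose two independent relations on the true probabilities at $u$, which contradicts genericity. Paths and complete graphs are handled separately.

## 5 Finite-sample recovery

### 5.1 Local statistics

Fix $d\ge1$ and $0<\gamma<1/2$. We exclude the symmetric examples of Section 3 through the usual perturbation model of smoothed analysis.

**Assumption 5.0.** *The graph $H$ has maximum degree at most $d$ and no triangle component, and $a\in[0,1]$. The probabilities on its arcs are drawn once, independently, from densities supported on $[\gamma,1-\gamma]$ and bounded by $\phi$. The densities may differ between arcs and are unknown.*

For a vertex $u$ with radius-$5$ ball $B$, let $\Phi_u$ list the following statistics:

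- $g(\{v\})$ for every $v$ within distance $4$ of $u$;
- $W(S)$ for every pair and triple $S\subseteq B$.

Each is a rational function of $a$ and the probabilities in $B$.

At a constant seed rate, outbreaks of size three are exponentially rare. The same statistics can still be estimated, because $g(S)$ also governs the event that $S$ is infected and its neighbors are not. Lemma D.1 gives the estimators.

**Algorithm 1: local recovery from outbreaks.** *Input:* $M$ outbreaks and the values $a,d,\gamma$.

1. Estimate the skeleton $\widehat H$ and the values $\widehat g(S)$ for $|S|\le3$ as in Lemma D.1.
2. For each $u$, form $\widehat\Phi_u$ using (2). Return failure if $\widehat H$ has degree above $d$ or a required estimate is undefined.
3. Search a grid of mesh at most $M^{-1/2}$ for probabilities in $[\gamma,1-\gamma]$ on the ball around $u$ that minimize $\|\Phi_u-\widehat\Phi_u\|_\infty$.
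4. Keep the fitted outgoing probabilities $\widehat p_{uv}$ of $u$.

### 5.2 Main recovery guarantee

**Theorem 5.1 (Recovery).** *There is $C=C(d,\gamma)$ with the following property. Under Assumption 5.0, let $\varepsilon,\delta\in(0,1)$ and*

$$
M\ge q^{-2}\left(\frac{2\phi}{\varepsilon\delta}\right)^{C}\log n .
$$

*Then, for every vertex $u$,*

$$
\Pr\Big(\widehat H=H\ \text{ and }\ \max_v|\widehat p_{uv}-p_{uv}|\le\varepsilon\Big)\ge1-\delta,
$$

*where the probability is over the network and the outbreaks. The algorithm uses at most $(nM)^C$ arithmetic operations.*

For fixed $q,\phi,\varepsilon,\delta$, logarithmically many outbreaks give accuracy $\varepsilon$ at all but an expected $\delta$ fraction of the vertices. Replacing $\delta$ by $\delta/n$ gives this accuracy at all vertices simultaneously, with polynomial sample size and running time. This includes the single-seed model.

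## 6 Discussion

Final infected sets generically determine both directions of transmission on every contact graph without a triangle component. They therefore also determine the spread from any chosen seed set, although no seed is ever observed.

Three limitations remain. First, the generic classification assumes that both directions of an edge have positive probability. One-way edges are treated between SCCs and in triangle-free SCCs, but we do not classify an SCC containing both a triangle and a one-way edge. Second, seeding must be uniform. Third, the exponent in Theorem 5.1 comes from a Łojasiewicz inequality, so the theorem establishes polynomial learnability without giving a practical rate.

## A Related work: observations and recovery targets

| Work | Observation | Target |
|---|---|---|
| Netrapalli and Sanghavi (2012); Abrahao et al. (2013) | Infection times | Graph |
| Chen et al. (2021) | Seeds and the first step | All probabilities |
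| Amin et al. (2014) | Seeds and final set | Tree structure |
| Narasimhan et al. (2015); He et al. (2016) | Seeds and final set | Influence function |
| Hoffmann and Caramanis (2019) | Noisy infection times | All probabilities |
| Hoffmann and Caramanis (2019) | Final set | Skeleton |
| **This paper** | **Final set** | **All probabilities, generically** |

The earlier parameter guarantees in the table do not perturb the network. Proposition 3.1 shows that some restriction of this kind is unavoidable when only final sets are observed.

Factorizations such as (1) are classical in the theory of epidemic final sizes (Ball, 1986). Longini and Koopman (1982) use final sizes to estimate a few shared transmission parameters, whereas we allow a separate parameter on every arc. Uniform seeding plays a role similar to that of equal error variances in Gaussian structural equation models (Peters and Bühlmann, 2014).

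Our skeleton step is not the new part of the algorithm. Hoffmann and Caramanis (2019) already recover skeletons, and the neighborhood search in Lemma D.1 follows Bresler et al. (2013).

## B Proof of Proposition 3.1

If $S$ and $Y$ are disjoint nonempty sets with no edge between them, the definitions give

$$
g(S\cup Y)=a\,g(S)\,g(Y).\tag{5}
$$

By (1), it therefore suffices to compare $g$ on subsets of one component.

**Rings.** A proper nonempty subset of the cycle is a union of mutually nonadjacent paths. Reflecting a path exchanges $s$ and $t$, so its value of $\omega$ is symmetric in $s,t$. Its two outgoing arcs contribute $(1-s)(1-t)$, which is also symmetric. Reflection applies to the full cycle as well. Hence every $g(S)$ is symmetric in $s,t$.

**Triangles.** Index the vertices modulo $3$. The six numbers $g(\{i\})$ and $W_{i,i+1}$ determine the probabilities of all outbreaks of size one or two. Normalization then determines the entire law.

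Use the coordinates $x_i=-\log(1-p_{i,i+1})$ and $y_i=-\log(1-p_{i+1,i})$. At the ring with $s\ne t$ in $(0,1)$,

$$
-d\log g(\{i+1\})=dx_{i+1}+dy_i,\qquad
d\log W_{i,i+1}=\sigma\,dx_i+\tau\,dy_i,
$$

where

$$
\sigma=1+\frac{1-s}{a+s+t},\qquad \tau=1+\frac{1-t}{a+s+t}.
$$

A vector in the kernel of this differential satisfies $dx_{i+1}=(\sigma/\tau)\,dx_i$. It must vanish, because $(\sigma/\tau)^3\ne1$.

The map to the six statistics is thus a local diffeomorphism both at this ring and at its mirror image. The two points have the same image. Disjoint neighborhoods of them therefore map onto a common open set. ∎

## C Population proof details

### C.1 Local invariants

**Proof of Lemma 4.1.** The formulas for one and two vertices are immediate.

For a triple, first remove both arcs between $u$ and $w$. Seed sets containing $x$ contribute $(a+p_{xu})(a+p_{xw})$. The seed sets $\{u\}$, $\{w\}$ and $\{u,w\}$ contribute

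$$
p_{ux}p_{xw}+p_{wx}p_{xu}+a(p_{ux}+p_{wx}-p_{ux}p_{wx}).
$$

The total is $c_0$.

Restoring the two arcs helps only if the set reached so far contains exactly one of $u,w$. If it contains $u$, only $u\to w$ matters. The reached set is then either $\{u,x\}$, with weight $\omega_{ux}(1-p_{xw})$, or $\{u\}$, with weight $1-p_{ux}$. In the second case $w\to x$ must also be live. This gives the term $p_{uw}c_1$, and the last term is symmetric.

Setting $p_{uw}=p_{wu}=0$ and using (2) gives (4). ∎

**Proof of Lemma 4.2.** The function

$$
W_{uv}=\frac{a+p_{uv}+p_{vu}}{(1-p_{uv})(1-p_{vu})}
$$

is strictly increasing in each probability, and equals $a$ only when both vanish. This proves part 1.

It also shows that $p'_{uv}>p_{uv}$ if and only if $p'_{vu}<p_{vu}$. In that case

$$
p'_{uv}(a+p_{vu})>p_{uv}(a+p'_{vu}),
$$

which is equivalent to $z'_{uv}>z_{uv}$. Exchanging the networks completes part 2.

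Part 3 follows from (4). For part 4, part 2 shows that some outgoing ratio of a touched vertex differs from $1$. By (E1), its outgoing ratios then include values on both sides of $1$. ∎

### C.2 Identification for all parameter values

**Proof of Proposition 4.3.** The event $X\cap C=\varnothing$ is contained in the event $A\cap C=\varnothing$. If no arc enters $C$, the events coincide almost surely. If an arc $u\to v$ enters $C$, they differ when $A=\{u\}$ and that arc is live, which has positive probability.

The smallest ancestral set containing $v$ consists of $v$ and its ancestors. The law therefore determines reachability, and hence the SCCs. On an edge between distinct SCCs, reachability tells us which direction has probability zero, and $W_{uv}$ determines the other.

Finally, we can divide the known factors for arcs between SCCs out of $g(S)$. This gives $g$ for the network induced on each SCC, and (1) gives its law. ∎

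**Proof of Theorem 4.4.** Let $v$ be touched. By Lemma 4.2, it has neighbors $u,w$ with $z'_{uv}>z_{uv}$ and $z'_{wv}<z_{wv}$. Any other neighbor $x$ is adjacent to neither of them, so

$$
z'_{xv}z'_{uv}=z_{xv}z_{uv},\qquad z'_{xv}z'_{wv}=z_{xv}z_{wv}.
$$

If $z'_{xv}>0$, the first equation gives $z_{xv}>z'_{xv}$. If $z_{xv}>0$, the second gives $z'_{xv}>z_{xv}$. Hence both numbers are zero. The edge $xv$ is unchanged, and neither network has an arc $x\to v$.

Every touched vertex thus meets exactly two changed edges, so these edges form disjoint cycles. No arc enters a cycle from outside. A chord would have probability zero in both directions, so there is no chord.

Orient each changed edge in the direction in which $p>p'$. By Lemma 4.2(4), each vertex of a cycle has exactly one outgoing edge. These edges form a directed cycle of positive probabilities under $p$, and the reverse cycle has positive probabilities under $p'$. The vertex set is therefore a root SCC of both networks. ∎

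### C.3 The freedom of a competing network

For the rest of this appendix, assume the hypotheses of Theorem 4.5. For $T\subseteq B$, let $p[T]$ list the probabilities on the edges within $T$, and let $W[T]$ list the invariants of its pairs and triples. We write $\operatorname{td}(y/\mathbb K)$ for the transcendence degree of $\mathbb K(y)$ over a field $\mathbb K$.

By genericity, the entries of $p$ can be treated as indeterminates over $\mathbb F$. We use the standard Jacobian criterion. If $k$ rational functions have a nonzero Jacobian determinant with respect to $k$ of the indeterminates, then those indeterminates are algebraic over the field generated by the functions and the remaining indeterminates.

**Lemma C.1 (At most two degrees of freedom).** *Let $T\subseteq B$ be connected, with $|T|\ge3$. Then*

$$
\operatorname{td}\big(p'[T]/\mathbb F(p[T])\big)\le2.
$$

*The bound improves to $1$ if $T$ is not a clique or contains an unchanged edge.*

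*Proof.* On an edge $uv$, both partial derivatives of $W_{uv}$ are positive, while those of $z_{uv}$ have opposite signs. Hence $(W_{uv},z_{uv})$ are local coordinates on $(0,1)^2$. We establish two facts about $p$. In each, a determinant is shown to be a nonzero rational function by setting some other probabilities to zero.

*(i) In a connected triple, the probabilities on any one edge are algebraic over the triple's invariants and the probabilities on its other edges.*

Call the edge $xv$, with $wv$ another edge. Set the probabilities between $x$ and $w$ to zero. By (4), the Jacobian of $W_{xv}$ and $W(\{x,v,w\})$ in the coordinates $(W_{xv},z_{xv})$ is $-bW_{xv}W_{wv}z_{wv}\ne0$.

*(ii) If $x$ has neighbors $v_1,v_2,v_3$, the probabilities on the edges $xv_i$ are algebraic over $W[\{x,v_1,v_2,v_3\}]$ and $p[\{v_1,v_2,v_3\}]$.*

Set the probabilities among the $v_i$ to zero and write $z_i=z_{v_ix}$. Consider the six functions $W_{xv_i}$ and $W(\{x,v_i,v_j\})$. By (4), their Jacobian is a nonzero multiple of the Jacobian of $(z_1z_2,z_2z_3,z_3z_1)$, which is $2z_1z_2z_3\ne0$.

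Now choose a connected triple $T_0\subseteq T$. Add the other vertices one at a time, keeping the current set connected. We claim that the probabilities joining a new vertex $x$ to the current set are algebraic over $W[T]$ and the earlier probabilities.

If $x$ has at least three neighbors in the current set, this follows from (ii). Otherwise, the current set contains an edge $vw$ with $v$ adjacent to $x$ and $w$ not adjacent to $x$. Fact (i) for $\{x,v,w\}$ handles $xv$. If $x$ has a second neighbor $v_2$, fact (i) for $\{x,v,v_2\}$ then handles $xv_2$. Consequently, $p[T]$ is algebraic over $\mathbb F(W[T],p[T_0])$.

Let $\mathbb L$ be generated over $\mathbb F$ by $W[T]$ and the probabilities on unchanged edges in $T$. Each edge has transcendence degree at most one over $\mathbb L$, since its nonconstant invariant $W_{uv}$ lies in $\mathbb L$. By (i), the last edge of $T_0$ adds nothing. Thus $\operatorname{td}(p[T]/\mathbb L)\le2$.

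If $T$ is not a clique, choose $T_0$ to be an induced path. If $T$ is a clique with an unchanged edge, choose $T_0$ to contain that edge. Either choice gives $\operatorname{td}(p[T]/\mathbb L)\le1$.

Finally, (E2) shows that $\mathbb L$ lies in both $\mathbb F(p[T])$ and $\mathbb F(p'[T])$. If $T$ spans $r$ edges, then

$$
\operatorname{td}\big(p'[T]/\mathbb F(p[T])\big)
\le\operatorname{td}(p'[T]/\mathbb L)
\le2r-\operatorname{td}(\mathbb L/\mathbb F)
=\operatorname{td}(p[T]/\mathbb L).\qquad∎
$$

### C.4 Relations at a touched vertex

For an edge $uw$, write

$$
\alpha=p_{uw},\qquad \beta=p_{wu},\qquad \mu=\lambda_{uw},\qquad \lambda=\lambda_{wu}.
$$

Then $\alpha'=1-\mu(1-\alpha)$ and $\beta'=1-\lambda(1-\beta)$. The pair equation $a+\alpha'+\beta'=\lambda\mu(a+\alpha+\beta)$ becomes

$$
\frac1\mu=\frac{1+\lambda(a+\beta)+(\lambda-1)\alpha}{b+\beta'}.\tag{6}
$$

In particular, $\mu\in\mathbb F(\alpha,\beta,\lambda)$. On a changed edge, Lemma 4.2(2) gives $\lambda\ne1$ and $\mu\ne1$.

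Call $(u,T)$ *admissible* if the following conditions hold:

- $u$ is touched, and (E1) holds at $u$ and at its neighbors;
- $T\subseteq B\setminus\{u\}$ is connected and has at least three vertices;
- $T$ contains every vertex at distance one or two from $u$.

For such a pair, put $\mathbb K=\mathbb F(p[T],p'[T])$. For $x\in N(u)$, let $\xi_x=(p_{ux},p_{xu})$. Equation (E1) at $x$, followed by (6), gives

$$
\lambda_{xu}\in\mathbb K,\qquad \lambda_{ux},\ p'_{ux},\ p'_{xu}\in\mathbb K(\xi_x).\tag{7}
$$

For $J\subseteq N(u)$, define

$$
\operatorname{def}(J)=2|J|-\operatorname{td}(\xi_J/\mathbb K).
$$

This counts the independent relations over $\mathbb K$ among the true probabilities joining $u$ to $J$. It is nondecreasing in $J$. Since these probabilities are algebraically independent over $\mathbb F(p[T])$,

$$
\operatorname{def}(N(u))\le\operatorname{td}\big(p'[T]/\mathbb F(p[T])\big).\tag{8}
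$$

**Lemma C.2 (Two relations).** *Let $(u,T)$ be admissible and let $uw$ be changed.*

1. *The field $\mathbb K(\xi_{N(u)\setminus\{w\}})$ contains all ratios on edges at $u$, and $\operatorname{def}(N(u))\ge\operatorname{def}(N(u)\setminus\{w\})+1$.*
2. *If $x\in T\setminus\{w\}$ is adjacent to $u$ or to $w$, then $\operatorname{def}(\{w,x\}\cap N(u))\ge1$.*
3. *We have $\operatorname{def}(N(u))\ge2$. Consequently, $T$ is a clique and all its edges are changed.*

*Proof.* **Part 1.** By (7), the stated field contains every ratio at $u$ except possibly $\mu=\lambda_{uw}$. Equation (E1) at $u$ supplies $\mu$. Since $\lambda\ne1$, equation (6) expresses $\alpha$ in terms of $\beta$ over this field. Hence $\xi_w$ adds at most one to the transcendence degree.

**Part 2.** Suppose the stated value of $\operatorname{def}$ is zero. Let $\mathbb K_x=\mathbb K(\xi_x)$ if $x\in N(u)$, and let $\mathbb K_x=\mathbb K$ otherwise. Then $\alpha$ and $\beta$ are algebraically independent over $\mathbb K_x$.

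Put $\rho=\lambda_{ux}\lambda_{xu}\lambda_{wx}\lambda_{xw}$. Insert (3) into (E2) for $\{u,w,x\}$ and divide by $\mu$:

$$
\frac{c'_0+c'_1+\beta'c'_2}{\mu}-(1-\alpha)c'_1
=\lambda\rho\,(c_0+\alpha c_1+\beta c_2).
$$

By (7), the quantities $c_i$, $c'_i$, $\lambda$ and $\rho$ lie in $\mathbb K_x$. Substitute (6) and compare the coefficients of $\alpha$:

$$
(\lambda-1)\,\frac{c'_0+c'_1+\beta'c'_2}{b+\beta'}+c'_1=\lambda\rho\,c_1.
$$

The fraction therefore lies in $\mathbb K_x$. Since $\beta'$ is transcendental over $\mathbb K_x$, this forces $c'_0+c'_1=bc'_2$. Expanding the formulas of Lemma 4.1 turns this equality into

$$
p'_{xu}\big[b^2+p'_{wx}+b(p'_{wx}+p'_{xw})\big]=b\,p'_{xw}.\tag{9}
$$

If $x\in N(u)$, the bracket is positive, so $p'_{xu}\in\mathbb K$. Since $\lambda_{xu}\in\mathbb K$, also $p_{xu}\in\mathbb K$. This contradicts $\operatorname{def}(\{w,x\})=0$.

If $x\notin N(u)$, then $p'_{xu}=0$, and (9) gives $p'_{xw}=0$. But $u-w-x$ is an induced path, so $z'_{uw}z'_{xw}=z_{uw}z_{xw}>0$. This is again a contradiction.

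**Part 3.** The vertex $u$ has two changed edges $uw_1$ and $uw_2$. The connected set $T\cup\{u\}$ has at least four vertices, so some $x\in T\setminus\{w_1,w_2\}$ is adjacent to one of $u,w_1,w_2$. Relabel so that $x$ is adjacent to $u$ or $w_1$.

Part 2 gives $\operatorname{def}(N(u)\setminus\{w_2\})\ge1$. Part 1 for $w_2$ then gives $\operatorname{def}(N(u))\ge2$. The last assertion follows from (8) and Lemma C.1. ∎

### C.5 Complete graphs and paths

**Lemma C.3 (Complete components).** *If the component of $u_0$ is a complete graph on $k\ge4$ vertices, then none of its edges is changed.*

*Proof.* Suppose some edge is changed. At least three vertices are then touched. If an unchanged edge existed, we could choose a touched vertex $u$ off that edge and let $T$ be the rest of the component. This would contradict Lemma C.2(3). So all $r=\binom k2$ edges are changed.

Restrict $p$ to the component, and let $\Lambda$ be the field generated over $\mathbb F$ by all its ratios $\lambda_{uv}$.

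*Step 1: each edge moves freely on a line.* Fix an edge $uw$ and let $T$ be the component without $u$. Lemma C.1 and (8) give $\operatorname{def}(N(u))\le2$. Applying Lemma C.2(2) to two neighbors other than $w$ gives $\operatorname{def}(N(u)\setminus\{w\})\ge1$. Therefore

$$
\operatorname{td}\big(\xi_w/\mathbb K(\xi_{N(u)\setminus\{w\}})\big)\ge1.
$$

By Lemma C.2(1), this base field contains $\Lambda$ and the probabilities on every other edge. Adjoining the edges one at a time now shows that $\operatorname{td}(p/\Lambda)\ge r$.

On the other hand, (6) places each edge on a line defined over $\Lambda$:

$$
\mu(\lambda-1)\alpha+\lambda(\mu-1)\beta=b+1-\lambda-\mu-a\lambda\mu.\tag{10}
$$

Both coefficients are nonzero. Hence $\operatorname{td}(p/\Lambda)=r$, and any choice of one probability from each edge is algebraically independent over $\Lambda$.

*Step 2: the ratios satisfy a relation on every triangle.* On a triangle, choose the three probabilities along a directed cycle. Use (10) to eliminate the reverse probabilities, and substitute $p'_{uv}=1-\lambda_{uv}(1-p_{uv})$ into (E2). By Step 1, the result is a polynomial identity over $\Lambda$ in the three chosen probabilities.

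Evaluate this identity with all three equal to $1$. Their primed counterparts then equal $1$ too. When a directed triangle is surely live, every nonempty seed set reaches it entirely, so $\omega=a^2+3a+3$. This holds for all reverse probabilities in $[0,1]$, and hence as a polynomial identity in them. Thus $\omega'=\omega>0$ at this evaluation, and the product of the six ratios on the triangle is $1$.

*Step 3: counting.* Put $\ell_{uv}=\log\lambda_{uv}+\log\lambda_{vu}$. By Step 2, these numbers sum to zero on each triangle. Label the vertices $1,\dots,k$. The triangle equations imply

$$
\ell_{xy}=-\ell_{1x}-\ell_{1y}\quad(x,y\ne1),\qquad
\ell_{1x}=-\ell_{12}-\ell_{13}\quad(x\ge4).
$$

Their solution space therefore has dimension at most two.

When $\ell=0$, the logarithm of (E1) says that $(\log\lambda_{uv})$ is a circulation on the complete graph. Circulations form a space of dimension $r-k+1$. Thus the vector $(\log\lambda_{uv})$ lies in a subspace defined over $\mathbb Q$ of dimension at most $r-k+3\le r-1$.

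Every ratio is consequently a product of rational powers of at most $r-1$ fixed ratios. Hence $\operatorname{td}(\Lambda/\mathbb F)\le r-1$. Together with Step 1, this gives $\operatorname{td}(p/\mathbb F)\le2r-1$, contradicting genericity. ∎

**Lemma C.4 (Paths).** *Suppose $u$ and $w$ are adjacent, both have degree two, neither lies in a triangle, and both are within distance $4$ of $u_0$. Then $uw$ is unchanged.*

*Proof.* Let $x$ be the other neighbor of $w$, and $y$ the other neighbor of $u$. Use the notation of (6), and suppose $\lambda\ne1$. That equation gives

$$
\frac{z'_{uw}}{z_{uw}}=\frac{\alpha'}{\lambda\mu\alpha}
=\frac{\lambda(b+\alpha\beta)-b(1-\alpha)}{\lambda\alpha\,[\,b+1-\lambda(1-\beta)\,]}.
$$

Put $\alpha_1=p_{xw}$ and $\beta_1=p_{wx}$. By (E1) at $w$, the same formula gives $z'_{xw}/z_{xw}$ with $(\alpha_1,\beta_1,1/\lambda)$ in place of $(\alpha,\beta,\lambda)$. Lemma 4.2(3) says that the product of the two quotients is $1$, so

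$$
\begin{aligned}
&[\lambda(b+\alpha\beta)-b(1-\alpha)]\,[b+\alpha_1\beta_1-\lambda b(1-\alpha_1)]\\
&\qquad=\alpha\alpha_1\,[b+1-\lambda(1-\beta)]\,[(b+1)\lambda-(1-\beta_1)].
\end{aligned}
$$

This quadratic in $\lambda$ has the root $1$. Since $\lambda\ne1$, it equals the other root:

$$
\lambda=\frac{b(1-\alpha)(b+\alpha_1\beta_1)-(b+1)\alpha\alpha_1(1-\beta_1)}
{b(1-\alpha_1)(b+\alpha\beta)-(b+1)\alpha\alpha_1(1-\beta)}.\tag{11}
$$

The denominator is nonzero by genericity and does not involve $\beta_1$. The coefficient of $\beta_1$ in the numerator is $\alpha_1(b+\alpha)\ne0$. So $\lambda$ is a rational function of $p$ that depends on $p_{wx}$.

The same calculation at $u$ expresses $\mu$ through the probabilities on $uw$ and $uy$. Equation (6), with the endpoints exchanged, then expresses $\lambda$ through those probabilities alone. They do not include $p_{wx}$, a contradiction. ∎

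### C.6 Proofs of Theorem 4.5 and Corollary 4.6

**Proof of Theorem 4.5.** Suppose $u_0$ is touched.

*Case 1: some touched vertex $u$ within distance two of $u_0$ has a connected neighborhood $H[N(u)]$.*

Let $T$ consist of the vertices at distance one, two or three from $u$. This set is connected and lies in $B$. If $T$ is not a clique, it has at least three vertices and $(u,T)$ is admissible. This contradicts Lemma C.2(3).

So $T$ is a clique. No vertex is then at distance three from $u$, and $T\cup\{u\}$ is the entire component. All its vertices are within distance four of $u_0$, so (E1) holds throughout. The vertex $u$ has at least two neighbors and the component is not a triangle, so $|T|\ge3$.

If $u$ is adjacent to all of $T$, Lemma C.3 gives a contradiction. Otherwise, choose a changed edge $uw$ and let $T_1$ be the component without $w$. This set is connected, because $u$ has another neighbor. It is not a clique, because it contains $u$ and a non-neighbor of $u$. The admissible pair $(w,T_1)$ contradicts Lemma C.2(3).

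*Case 2: every touched vertex within distance two of $u_0$ has a disconnected neighborhood.*

Let $v$ be such a vertex, and put $r_x=z'_{xv}/z_{xv}$ for $x\in N(v)$. Nonadjacent neighbors satisfy $r_xr_y=1$, and some $r_x$ differs from $1$. The complement of $H[N(v)]$ is connected, so all these quotients lie in $\{r,1/r\}$ for some $r>1$.

Two neighbors with the same quotient must be adjacent. Hence $N(v)$ is the union of two cliques, according to whether $p_{xv}$ increases or decreases. Since $H[N(v)]$ is disconnected, no edge joins these cliques.

In particular, every edge at $v$ is changed. Starting from $u_0$, we conclude that every vertex within distance two is touched and has this structure.

Suppose a vertex within distance one of $u_0$ lies in a triangle. Orient each edge of the triangle in the direction whose probability increases. At each of its vertices, the other two lie in the same clique. Every vertex of the triangle is therefore a source or a sink, which is impossible on an odd cycle.

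Thus $u_0$ and its neighbors lie in no triangle. Their two cliques are singletons, so they all have degree two. Lemma C.4 now shows that no edge at $u_0$ is changed, a contradiction. ∎

**Proof of Corollary 4.6.** Suppose $H$ has no triangle component and $p$ is generic. Any network with the same law satisfies (E1) and (E2), and has skeleton $H$ by Lemma 4.2(1). Theorem 4.5 at every vertex shows that it equals $p$. If $H$ has a triangle component, Proposition 3.1 gives an open set of networks that are not identifiable. ∎

## D Finite-sample proof details

Positive constants $c,C$ in this appendix depend only on $d$ and $\gamma$.

### D.1 Estimating the local statistics

**Lemma D.1.** *Let $a\in[0,1]$. Fix a network on a graph $H$ of maximum degree at most $d$, with edge probabilities in $[\gamma,1-\gamma]$. For $0<\eta\le c$, a sample of size*

$$
M\ge Cq^{-2}\eta^{-2}\log(2n/\delta)
$$

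*suffices to recover $H$ and to estimate every $g(S)$ with $1\le|S|\le3$ within $\eta$, with probability at least $1-\delta/2$. The running time is $Mn^{O(d)}$.*

*Proof.* **One seed.** Let $\widehat g(S)$ be $n$ times the frequency of $X=S$. By (1), Hoeffding's inequality and a union bound give the stated accuracy. The value $g(\{u,v\})$ is zero on non-edges and at least $\gamma^{2d+1}$ on edges. Thresholding at half this bound recovers $H$.

**Independent seeds.** For $S\subseteq U$, let $\pi_U(S)=\Pr(X\cap U=S)$. By (1) and (5), for nonempty $S$ and any $Y$ disjoint from $N[S]$, including $Y=\varnothing$,

$$
\Pr(X=S\cup Y)=a\,g(S)\Pr(X=Y).
$$

Summing over $Y$ shows that, if $N[S]\subseteq U$ and $S_1\subseteq U\setminus N[S]$, then

$$
\pi_U(S\cup S_1)=a\,g(S)\,\pi_U(S_1).\tag{12}
$$

Also $\pi_U(\varnothing)\ge(\gamma^d/2)^{|U|}$, because $U$ stays uninfected if its vertices are unseeded and have no live incoming arcs.

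By Hoeffding's inequality, with probability at least $1-\delta/2$, all frequencies $\widehat\pi_U(S)$ with $|U|\le3d+3$ are within $cq\eta$ of their means. We work on this event.

For distinct $u,v\in U$, define

$$
D(U;u,v)=\pi_U(\{u,v\})\,\pi_U(\varnothing)-\pi_U(\{u\})\,\pi_U(\{v\}).
$$

A set $J\subseteq V\setminus\{u\}$ with $|J|\le d$ *passes* if $D(U;u,v)=0$ for every $v\notin J\cup\{u\}$ and every $U\supseteq J\cup\{u,v\}$ of size at most $3d+3$.

If $J\supseteq N(u)$, then $J$ passes by (12). If $J$ omits a neighbor $v$, take $U=J\cup N[\{u,v\}]$. Equation (12) gives

$$
D(U;u,v)=a\,\pi_U(\varnothing)^2\,g(\{u\})\,g(\{v\})\,(W_{uv}-a)\ge a\tau_0,
$$

where $\tau_0=(\gamma^d/2)^{6d+6}\gamma^{2d+1}$. Thus $N(u)$ is the unique smallest passing set. Since $q\le a$, testing the empirical values of $|D|$ at threshold $a\tau_0/2$ recovers it.

Finally, put

$$
\widehat g(S)=\frac{\widehat\pi_{N[S]}(S)}{a\,\widehat\pi_{N[S]}(\varnothing)}.
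$$

By (12), the population version of this ratio is $g(S)\le7$. The probability in its denominator is bounded below by a constant, and $q\le a$. The error is therefore at most $\eta$ for a suitable choice of constants. ∎

### D.2 Stability of local identification

We use the Tarski–Seidenberg theorem, which says that projections of semialgebraic sets are semialgebraic. We also use the fact that a semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. The two quantitative tools are the following.

- **Łojasiewicz inequality** (Bochnak et al., 1998, Corollary 2.6.7). Let $f,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $h=0$ implying $f=0$. Then $|f|^k\le L|h|$ for some $k\ge1$ and $L>0$.
- **Remez inequality** (Brudnyi and Ganzburg, 1973). If $Q$ is a nonzero polynomial of degree at most $D\ge1$ on $[0,1]^m$, then $\operatorname{vol}\{|Q|\le t\}\le4m\,(t/\sup|Q|)^{1/D}$.

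Fix a radius-$5$ ball around a non-isolated vertex $u$ whose component is not a triangle. Let $m$ be the number of arcs in the ball, and let $\mathcal P=[\gamma,1-\gamma]^m$. Write $\operatorname{err}(p,p')=\max_v|p_{uv}-p'_{uv}|$.

**Lemma D.2.** *There are a real polynomial $Q(a,p)$ and constants $k,L$ such that $Q(a,\cdot)$ is a nonzero polynomial for every $a\in[0,1]$, and*

$$
\big(|Q(a,p)|\,\operatorname{err}(p,p')\big)^k\le L\,\|\Phi_u(a,p)-\Phi_u(a,p')\|_\infty
$$

*for all $a\in[0,1]$ and $p,p'\in\mathcal P$.*

*Proof.* Let $Z$ be the set of pairs $(a,p)\in[0,1]\times\mathcal P$ for which some $p'\in\mathcal P$ has the same value of $\Phi_u$ and $\operatorname{err}(p,p')>0$. This set is semialgebraic. By Theorem 4.5, its section at each $a$ has measure zero. Hence $Z$ has measure zero, and some nonzero polynomial vanishes on it.

Divide this polynomial by real linear factors $a-a_j$ until none remains. The result is a nonzero polynomial in $p$ for every real $a$. It still vanishes on $Z$, except possibly at the finitely many values $a_j$.

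For each $a_j$, multiply by a nonzero polynomial in $p$ that vanishes on the section of $Z$ at $a_j$. The product $Q$ vanishes on all of $Z$, and $Q(a,\cdot)$ remains nonzero for every $a$.

Thus $Q(a,p)\operatorname{err}(p,p')$ vanishes whenever $\Phi_u(a,p)=\Phi_u(a,p')$. Apply the Łojasiewicz inequality on $[0,1]\times\mathcal P^2$. ∎

### D.3 Proof of Theorem 5.1

If $u$ is isolated, Lemma D.1 suffices. Otherwise, apply Lemma D.2 to its ball. There are finitely many rooted radius-$5$ balls of degree at most $d$. Hence $m$, $k$, $L$ and a degree bound $D\ge1$ for $Q$ are bounded in terms of $d$ and $\gamma$.

By continuity and compactness, $\sup_{p\in[0,1]^m}|Q(a,p)|\ge c$ for all $a\in[0,1]$. The joint density of the probabilities in the ball is at most $\phi^m$. The Remez inequality therefore gives

$$
\Pr\big(|Q(a,p)|\le t\big)\le\delta/2
\qquad\text{for}\qquad t=c\,(\delta/\phi^m)^D.
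$$

Apply Lemma D.1 with $\eta=c(t\varepsilon)^k$. Its sample-size requirement follows from the hypothesis of the theorem when $C$ is large enough. With probability at least $1-\delta$, we then have $|Q(a,p)|>t$, the skeleton is correct, and every $\widehat g(S)$ is accurate to within $\eta$.

On this event, $g(\{v\})\ge\gamma^d$ implies $\|\widehat\Phi_u-\Phi_u(a,p)\|_\infty\le C\eta$. The map $\Phi_u$ is $C$-Lipschitz on $\mathcal P$, and the grid has mesh at most $M^{-1/2}\le\eta$. The minimizing grid point $\widehat p$ consequently satisfies

$$
\|\Phi_u(a,\widehat p)-\Phi_u(a,p)\|_\infty\le C\eta.
$$

Lemma D.2 gives

$$
\operatorname{err}(p,\widehat p)\le\frac{(LC\eta)^{1/k}}{t}\le\varepsilon,
$$

provided the constant in $\eta$ is small enough.

The first step of the algorithm takes $Mn^{O(d)}$ operations. Each of the $n$ local searches examines $O(M^{m/2})$ grid points, with $m$ bounded in terms of $d$. This proves the running-time bound. ∎
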